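# THE EXACT COHERENCE THRESHOLD FOR FINDING SPARSE REPRESENTATIONS OF MULTIPLE MEASUREMENT VECTORS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Huo showed that a representation of $L$ measurement vectors with $k$ nonzero rows can be found efficiently when $k<(1+1/M)/2$, where $M$ is the mutual coherence of the dictionary. We determine how far any efficient algorithm can raise the constant $1/2$, for noiseless real data, fixed $L$, and nonzero rows in general position.

The answer is a constant $\tau_L$ given by an extremal problem for matrices, with $\tau_1=1/2$, $\tau_2=6/7$, $\tau_7=2$ and $\tau_L\sim\sqrt L$. Suppose $kM\le t$. For fixed $t<\tau_L$, all such representations on linearly independent atoms can be listed in polynomial time. For fixed $t>\tau_L$, a dictionary of $n$ atoms can admit $n^{\Omega(\log n)}$ of them, and no polynomial-time algorithm finds even one unless FPT = W[1]. Under the Exponential Time Hypothesis, the complexity above the threshold is $\ell^{\Theta(\log \ell)}$ in the input length $\ell$.

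## 1. INTRODUCTION

In the Multiple Measurement Vector (MMV) problem, several signals must be expanded in the same few atoms. Given a dictionary $A\in\mathbb R^{m\times n}$ and measurements $B\in\mathbb R^{m\times L}$, one seeks a solution of
$$AX=B$$
with a small number $k$ of nonzero rows.

Chen and Huo [1] proved that $\ell_1$ minimization and a modified Orthogonal Matching Pursuit (OMP) succeed when $k<(1+1/M)/2$; see also [2, 3]. This bound gains nothing from additional measurement vectors. No gain is possible without an assumption on $X$, since its columns might all be equal. The usual assumption, called row-nondegeneracy in [5], is that any $L$ nonzero rows of $X$ are linearly independent.

We ask how large $kM$ can be, under this assumption, before the problem stops being solvable in polynomial time. For every fixed $L$ we prove a lower bound and give an algorithm, and the two meet at the same constant $\tau_L$.

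| $L$ | 1 | 2 | 3 | 7 | 23 | large |
|---|---|---|---|---|---|---|
| $\tau_L$ | $1/2$ | $6/7$ | $(9-3\sqrt5)/2$ | $2$ | $69/17$ | $(1+o(1))\sqrt L$ |

The lower bound on running time uses standard complexity hypotheses. The jump in the number of solutions at $\tau_L$ is unconditional.

Several earlier works exploit the rank of $B$. Uniqueness holds for $k<(1/M+\operatorname{rank}B)/2$ [2], which is an additive gain. Davies and Eldar [4] showed that the worst cases of simultaneous OMP and of mixed-norm minimization do not improve with the rank. They proposed scoring an atom by its projection on the span of the residuals, and we use this score. The guarantees for such pursuits in [5, 6] ask for restricted isometry constants of order $\sqrt{L/k}$, which coherence of order $1/k$ does not supply. Larger gains are known for random coefficients [7].

On the negative side, sparse approximation is NP-hard [8], and Çivril [9] proved hardness results for coherence of larger order than $1/k$. Lists of sparse representations of one vector were studied in [10]. These works do not locate a computational threshold within the range $M=\Theta(1/k)$.

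Section 2 defines and evaluates $\tau_L$. Section 3 constructs the hard dictionaries. Section 4 gives the matching algorithm. Section 5 discusses consequences and limitations.

## 2. $\ell_0$ NORM SOLUTIONS AND THE THRESHOLD

### 2.1. Formulation

The *support* of $X$ is the set of indices of its nonzero rows. The problem is
$$(\mathbf{P0}):\qquad \min\ |\operatorname{supp}X|\quad\text{s.t. } AX=B.$$
Inputs are rational and algorithms are deterministic. The atoms $a_j$ are nonzero, and
$$M(A)=\max_{i\ne j}\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\,\|a_j\|}.$$
Unmarked norms are Euclidean or spectral. We write $A_T$ for the columns indexed by $T$, and $Y^+$ for the pseudoinverse of $Y$.

A *$t$-instance* is a triple $(A,B,k)$ with $k\le n$ and $kM(A)\le t$. It is *over-complete* if $n>m$. In Sections 3 and 4, all constants, including exponents of polynomials, may depend on $L$ and $t$.

**Definition 2.1** *A $k$-solution is a solution of $AX=B$ with at most $k$ nonzero rows. It is in general position if every set of at most $L$ of its nonzero rows is linearly independent. It is irredundant if the atoms in its support are linearly independent.*

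Every solution of **(P0)** is irredundant. For $L=1$, general position is automatic.

**Definition 2.2** *A $t$-configuration is a pair $(C,\Gamma)$ of real symmetric matrices, of any order $N$, such that*
$$C\preceq I,\qquad \dim\ker(I-C)\ge L,\qquad \Gamma\succeq0,$$
*and*
$$|\Gamma_{ij}|\le t/N,\qquad |C_{ij}-\Gamma_{ij}|\le t/N\qquad\text{for all } i,j.\tag{1}$$
*Let $\tau_L$ be the infimum of all $t$ for which a $t$-configuration exists.*

To see where this comes from, picture many representations of $B$, each on its own $N$ atoms. Each atom has a part shared by all the representations, with Gram matrix $\Gamma$, and a private part, with Gram matrix $I-C$. The private parts must cancel in $L$ independent ways. The two bounds in (1) control the coherence between representations and within one representation.

### 2.2. Values of the Threshold

Put
$$\phi_L=\frac{2+(L-1)\sqrt{L+2}}{L+1}.$$

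**Theorem 2.3** *We have $\tau_L\ge L/(1+\phi_L)$, with equality for $L=1,2,3,7,23$. Moreover, $\tau_L/\sqrt L\to1$ as $L\to\infty$.*

*Proof.* We use a trace argument in the manner of Bukh and Cox [11]. The bound on maximal projection constants in [12] says that every orthogonal projection $P$ of rank $L$ in $\mathbb R^N$ satisfies $\sum_{i,j}w_iw_j|P_{ij}|\le\phi_L$ for every nonnegative unit vector $w$. In particular, $\sum_{i,j}|P_{ij}|\le N\phi_L$.

Given a $t$-configuration, let $P$ project onto an $L$-dimensional subspace of $\ker(I-C)$. Then
$$L=\operatorname{tr}(P\Gamma)+\operatorname{tr}\big(P(C-\Gamma)\big)\le t+t\phi_L.$$

For upper bounds, take a tight frame of $N$ unit vectors in $\mathbb R^{L'}$, $L'\ge L$, with pairwise inner products at most $\mu$ in magnitude. Let $\Gamma_0$ be its Gram matrix and put $W=I+(\Gamma_0-I)/\mu$. The entries of both matrices lie in $[-1,1]$. The largest eigenvalue of $W+\Gamma_0$ is
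$$\lambda=1+N/L'+(N/L'-1)/\mu,$$
with multiplicity $L'$. Taking $C=(W+\Gamma_0)/\lambda$ and $\Gamma=\Gamma_0/\lambda$ gives $\tau_L\le N/\lambda$.

For $L'=L\in\{1,2,3,7,23\}$ there are such frames with $N=L(L+1)/2$ and $\mu=1/\sqrt{L+2}$ [13]. They give $N/\lambda=L/(1+\phi_L)$.

For large $L$ we use a variant of the Steiner construction [14]. Let $p\equiv3\pmod4$ be prime, with $p(p+1)\ge L$. Index coordinates by the $p(p+1)$ lines of the affine plane over $\mathbb F_p$. For each point, place the normalized rows of a Paley Hadamard matrix of order $p+1$ on the lines through that point. This is a tight frame with $N=p^2(p+1)$ and $\mu=1/(p+1)$. Hence $\lambda=p^2+p$ and $\tau_L\le p$. The prime number theorem for progressions allows $p=(1+o(1))\sqrt L$. Since $\phi_L\sim\sqrt L$, the proof is complete. ∎

## 3. ABOVE THE THRESHOLD

We use two standard facts. Unless FPT = W[1], cliques of size $d$ in graphs with $\nu$ vertices cannot be detected in time $(2^d\nu)^{O(1)}$. Under the Exponential Time Hypothesis (ETH), 3-colorability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ [15].

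**Theorem 3.1** *Fix $L\ge1$ and $t>\tau_L$.*

*(1) For infinitely many $n$, there is an over-complete $t$-instance in which **(P0)** has $n^{\Omega(\log n)}$ solutions, each with $k$ nonzero rows in general position.*

*(2) Suppose an algorithm finds a $k$-solution of every over-complete $t$-instance whose sparsest solutions exist, have $k$ nonzero rows, and are all in general position. If it runs in polynomial time, then FPT = W[1]. If it runs in time $\ell^{o(\log\ell)}$ on inputs of length $\ell$, then ETH fails.*

### 3.1. A Labeling Problem

Let $q$ be an odd prime and $V=\mathbb F_q^h$. Call a map $\alpha:V\to V$ *isotropic* if
$$\langle g-g',\alpha(g)-\alpha(g')\rangle=0\qquad\text{for all } g,g'\in V.$$
Put $\psi(0)=1$ and $\psi(z)=-1/(q-1)$ for $z\in\mathbb F_q\setminus\{0\}$. Define a matrix with rows and columns indexed by $V\times V$:
$$\Psi_{(g,\alpha),(g',\alpha')}=q^{-h}\,\psi(\langle g-g',\alpha-\alpha'\rangle).$$
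This is a centered and rescaled adjacency matrix of an affine polar graph, whose spectrum is classical [16].

**Lemma 3.2** *The eigenvalues of $\Psi$ are $1$ and $-1/(q-1)$. If $f$ is the indicator of the graph of a map $\alpha:V\to V$, then $\Psi f=f$ if and only if $\alpha$ is isotropic.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then $\psi(z)$ is the average of $\chi(az)$ over $a\ne0$, and
$$q^{-h}\sum_{g,\alpha}\chi\big(a\langle g,\alpha\rangle+\langle\xi,g\rangle+\langle\eta,\alpha\rangle\big)=\chi(-\langle\xi,\eta\rangle/a).$$
So the convolution matrix $\Psi$ has eigenvalues $\psi(\langle\xi,\eta\rangle)$.

Since $I-\Psi\succeq0$, the equation $\Psi f=f$ is equivalent to $f^T\Psi f=q^h$. This holds exactly when all $q^{2h}$ values of $\psi$ in the sum equal $1$. ∎

Next we encode cliques as isotropic maps. Encoding vertices by a Sidon set and testing linear combinations is an idea also used by Lin [17].

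**Lemma 3.3** *Fix $q$. Given $d\ge2$ and a graph with $\nu$ vertices and at least one edge, one can construct, in time $(2^d\nu)^{O(1)}$, a space $V$ and nonempty lists $\Lambda_g\subseteq V$ with the following property. The isotropic maps with $\alpha(g)\in\Lambda_g$ for all $g$ are in bijection with the $d$-cliques.*

*Proof.* Order the vertices and regard them as elements of $\mathbb F_{q^r}$, where $q^r=O(\nu)$. Put $c_v=(v,v^2)\in\mathbb F_q^{2r}$. For $v\ne w$, the difference $c_v-c_w$ determines $v-w$ and $v+w$, and hence $(v,w)$.

Let $V=\mathbb F_q^d\times\mathbb F_q^{2r}$. The list $\Lambda_g$ consists of all $(\alpha_1,\alpha_2)$ obeying whichever of the following rules apply.

- If $g=(y,0)$, then $\alpha_1=0$. If $g=(0,y')$, then $\alpha_2=0$.
- If $g=(e_a,0)$, then $\alpha_2=c_v$ for some vertex $v$.
- If $g=(e_a-e_b,0)$ with $a<b$, then $\alpha_2=c_v-c_w$ for some adjacent vertices $v<w$.

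An isotropic map with $\alpha(0)=0$ satisfies $\langle g,\alpha(g)\rangle=0$, and therefore $\langle g,\alpha(g')\rangle=-\langle g',\alpha(g)\rangle$. Letting $g$ run through a basis shows that $\alpha$ is linear and skew-symmetric. The isotropic maps obeying the first rule are thus exactly
$$\alpha(y,y')=(-K^Ty',Ky),\qquad K\in\mathbb F_q^{2r\times d}.$$
The other rules say that the columns of $K$ are $c_{v_1},\dots,c_{v_d}$ for a clique $v_1<\dots<v_d$. ∎

### 3.2. The Dictionary

**Lemma 3.4** *Fix $t>\tau_L$. There are an integer $N$ and an odd prime $q$ for which the following holds. Given a sufficiently large $h$ and nonempty lists $\Lambda_g\subseteq\mathbb F_q^h$, one can construct an over-complete $t$-instance with $k=Nq^h$ in time $k^{O(1)}$. Its $k$-solutions are in bijection with the isotropic maps respecting the lists. Each has exactly $k$ nonzero rows and is in general position.*

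*Proof.* **Constants.** Take a $t_0$-configuration with $t_0<t$. Tensoring both matrices with the $b\times b$ matrix whose entries are all $1/b$ preserves the definition, so we may assume $N\ge2L$.

Write $I-C=RR^T$, where $R$ has $N-L$ columns, and write $\Gamma=ZZ^T$. Rational approximation of $R$ and $Z$ gives a rational $t_1$-configuration with $t_1<t$, which we again call $(C,\Gamma)$. Choose a rational $N\times L$ matrix $X_*$ of rank $L$ with $CX_*=X_*$. Choose $q$ so that
$$q-1\ge2t_1,\qquad t':=t_1\Big(1+\frac2{q-1}\Big)<t.$$
By (1), the eigenvalues of $C$ lie in $[-2t_1,1]$. Lemma 3.2 therefore gives
$$I-C\otimes\Psi\succeq0.$$

**General position.** Stack one copy of $X_*$ for each $g\in V$. Add $\eta(1,\rho,\dots,\rho^{L-1})$ to row $\rho$, for $1\le\rho\le k$. Every $L\times L$ minor is a polynomial of degree $L$ in $\eta$, whose leading coefficient is a Vandermonde determinant. One of the values $\eta=k^{-L-1}/j$, $1\le j\le Lk^L+1$, makes all these minors nonzero, and we find it by trial.

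Call the resulting blocks $X_g$. Their entries differ from those of $X_*$ by at most $k^{-2}$. Put
$$O_g=I+(X_*-X_g)X_g^+.$$
Then $O_gX_g=X_*$ and $\|O_g-I\|=O(k^{-2})$. Let $\mathcal O$ be block diagonal, with block $O_g$ at each $(g,\alpha)\in V\times V$.

**Atoms.** The atoms are indexed by $(i,g,\alpha)$, with $1\le i\le N$ and $\alpha\in\Lambda_g$. Define three positive semidefinite rational matrices on this index set.

- $G_1$ is the corresponding principal submatrix of $\mathcal O^T(I-C\otimes\Psi)\mathcal O$.
- $G_2$ has entries $q^{-h}\Gamma_{ii'}+k^{-2}\,\mathbf 1[(i,g)=(i',g')]$.
- $G_3$ is block diagonal, with block $k^{-2}(I-X_gX_g^+)$ at $(g,\alpha)$.

Each has a rational factorization $G_j=A_j^TA_j$ computable in polynomial time. Indeed, symmetric Gaussian elimination writes it as a sum of rational terms $(a/b)vv^T$ with $a,b$ positive integers. The binary expansion of $ab$ writes $a/b=ab/b^2$ as a sum of polynomially many rational squares.

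For a coefficient matrix $Y$, let $Y_{g,\alpha}$ be its $N\times L$ block at $(g,\alpha)$, taken to be zero if $\alpha\notin\Lambda_g$. For each $g$, let $Y^\circ$ have block $X_g$ at one arbitrary label in $\Lambda_g$ and zero at the others. Set
$$A=\begin{pmatrix}A_1\\A_2\\A_3\end{pmatrix},\qquad B=\begin{pmatrix}0\\A_2Y^\circ\\0\end{pmatrix}.$$

**Coherence.** Every entry of $A^TA-I$ has the form
$$q^{-h}(\Gamma_{ii'}-\psi\,C_{ii'})+O(k^{-2}),\qquad \psi\in\{1,-1/(q-1)\}.$$
By (1), its magnitude is at most $t'/k+O(k^{-2})$. Hence $kM(A)\le t$ for large $h$.

**Solutions.** The equation $AY=B$ is equivalent to the three conditions
$$(I-C\otimes\Psi)\mathcal OY=0,\qquad \sum_\alpha Y_{g,\alpha}=X_g,\qquad \operatorname{col}Y_{g,\alpha}\subseteq\operatorname{col}X_g,$$
the last two holding for all $g$ and $\alpha$.

Let $Y$ be a $k$-solution. No row of $X_g$ vanishes, so the second condition forces exactly $N$ nonzero rows for each $g$. By the third condition and general position, a nonzero block has at least $N-L+1>N/2$ nonzero rows. So each $g$ has exactly one nonzero block, at a label $\alpha(g)$, and this block equals $X_g$.

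For any $Y$ of this form, the last two conditions hold and $\mathcal OY=X_*\otimes f$, where $f$ is the indicator of the graph of $\alpha$. The first condition reads $X_*\otimes(f-\Psi f)=0$. By Lemma 3.2, it holds exactly when $\alpha$ is isotropic.

**Over-completeness.** Take the direct sum of $A$ with $[\,I,\ 2^{-a}H\,]$, where $H$ is a Sylvester Hadamard matrix of order $4^a$ and $a$ is least with $4^a>m$ and $2^{-a}\le t/k$. Pad $B$ with zeros. The instance is now over-complete. Every solution needs $k$ of the old atoms, so the $k$-solutions are unchanged. ∎

*Proof of Theorem 3.1.* For (1), take $\Lambda_g=V$. All $q^{h(h-1)/2}$ skew-symmetric linear maps are isotropic, and $\log n=\Theta(h)$.

For (2), combine Lemmas 3.3 and 3.4, increasing $r$ by a constant if necessary. The instance has length $(2^d\nu)^{O(1)}$. If the graph has a $d$-clique, the algorithm must return a $k$-solution. Otherwise no $k$-solution exists. Running the algorithm with a time limit and checking its output therefore decides the clique problem. This proves the first assertion.

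Given a graph with $v$ vertices to be 3-colored, split them into $d=\lceil\sqrt v\rceil$ groups of size at most $d$. Form the graph of proper colorings of single groups, joining compatible colorings of different groups. It has $\nu\le d3^d$ vertices, and its $d$-cliques are the 3-colorings. Thus $\ell=2^{O(\sqrt v)}$, and $\ell^{o(\log\ell)}=2^{o(v)}$. ∎

## 4. BELOW THE THRESHOLD: A BRANCHING PURSUIT

**Theorem 4.1** *Fix $L\ge1$ and $t<\tau_L$. There is a polynomial-time algorithm that lists all irredundant $k$-solutions in general position of any $t$-instance. There are $n^{O(1)}$ of them. In particular, the algorithm solves **(P0)** whenever **(P0)** has a solution in general position with at most $k$ nonzero rows.*

The algorithm searches a tree of bounded depth. Along one branch, each step adds $\Omega(k)$ correct atoms and very few wrong ones.

We may take $t$ rational. Fix a rational $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2t<\tau_L$, and put
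$$D=L+\lfloor16t^2\rfloor,\quad \kappa=t+4t^2,\quad F=2\kappa(D+1)^2,\quad \sigma=\frac1D\min\Big\{\frac\varepsilon2,\frac1{2\kappa}\Big\}.$$
Bounded $k$ is handled by exhaustive search, so assume $k\ge\max\{FL,1/\sigma,2t\}$. Rescale the atoms by rationals so that their squared norms lie in $[1-t/k,1]$. Then every entry of $A^TA-I$ has magnitude at most $t/k$.

For the analysis, fix a $k$-solution $X$ with support $S$. A *tail outside $T$* is a vector $Xw$, $w\in\mathbb R^L$, with its entries in $T$ set to zero. Call $T$ *flat* if every such tail satisfies
$$\|x\|_\infty\le(F/k)\|x\|_1.$$
None of the computations below uses $X$.

### 4.1. Tails That Are Not Flat

The selected atoms may be nearly dependent, and projecting away from their whole span could destroy the incoherence of the others. We project away from all but a bounded number of dimensions.

**Lemma 4.2** *Given $T$ with $|T|\le2k$, one can compute in polynomial time an orthogonal projection $\Pi$ and a subspace $\mathcal U$ of dimension at most $D$ such that:*

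*(a) the matrix $E=A^T\Pi A-I$ satisfies $|E_{ij}|\le\kappa/k$ for $i,j\notin T$;*

*(b) $\Pi Ax\in\mathcal U$ for every tail $x$ outside $T$.*

*Moreover, $\dim\ker A_T\le16t^2$.*

*Proof.* Since $\|A_T^TA_T-I\|_F\le2t$, at most $16t^2$ eigenvalues of $A_T^TA_T$ lie below $1/2$. This proves the last claim. Diagonalizing $A_T^TA_T-I/2$ by a rational congruence gives a subspace $\mathcal Y$, of codimension at most $16t^2$, on which $\|A_Ty\|^2\ge\|y\|^2/2$.

Let $\Pi$ project onto $(A_T\mathcal Y)^\perp$. For $j\notin T$,
$$\|(I-\Pi)a_j\|\le\sqrt2\,\|A_T^Ta_j\|\le2t/\sqrt k,$$
which gives (a). For (b), take $\mathcal U=\Pi(\operatorname{col}B+\operatorname{col}A_T)$. ∎

A *spanner* of a finite family of linear functionals on $\mathcal U$ is a linearly independent subfamily that expresses every member with coefficients in $[-1,1]$ [18]. By Cramer's rule, a subfamily that is a basis of the span and has maximal absolute determinant is a spanner. It has at most $D$ members, so exhaustive search finds one.

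**Lemma 4.3** *Let $s=\lfloor\sigma k\rfloor$. Given $T$ with $|T|\le2k$, one can compute in polynomial time a chain $T=T_0\subseteq\dots\subseteq T_s$ with $|T_s\setminus T|\le\varepsilon k/2$, and a family $\mathcal P(T)$ of $n^{O(1)}$ sets, with the following property. Either some $T_\rho$ is flat, or some member of $\mathcal P(T)$ is a subset of $S\setminus T$ of size at least $s$.*

*Proof.* Apply Lemma 4.2 to $T$. Let $Q$ be disjoint from $T$, with $|Q|\le k/(2\kappa)$. Then $I+E_{QQ}$ is invertible, and its inverse has $\ell_\infty$ operator norm at most $2$.

For $u\in\mathcal U$, let $y^Q(u)$ be the least-squares coefficients of $u$ on $\Pi A_Q$. For $j\notin T\cup Q$, put
$$c_j^Q(u)=\langle\Pi a_j,\ u-\Pi A_Qy^Q(u)\rangle.$$
Both $y_j^Q$ and $c_j^Q$ are linear functionals on $\mathcal U$.

Let $x$ be a tail outside $T$ and let $u=\Pi Ax$. Let $x'$ be $x$ with its entries in $Q$ set to zero, and put $b_Q=(2\kappa/k)\|x'\|_1$. The vector
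$$e=y^Q(u)-x_Q=(I+E_{QQ})^{-1}(Ex')_Q$$
satisfies $\|e\|_\infty\le b_Q$, and hence $\|e\|_1\le\|x'\|_1$. The residual is $\Pi A(x'-e)$. Therefore
$$|y_j^Q(u)-x_j|\le b_Q\quad(j\in Q),\qquad |c_j^Q(u)-x_j|\le b_Q\quad(j\notin T\cup Q).\tag{2}$$

Obtain $T_{\rho+1}$ from $T_\rho=T\cup Q$ by adding the indices of a spanner of the $c_j^Q$. Let $Q^*=T_s\setminus T$. Then $|Q^*|\le Ds$, so all the size bounds hold. For each $K\subseteq Q^*$ indexing linearly independent functionals $y_i^{Q^*}$, put into $\mathcal P(T)$ the set
$$\Big\{j\in Q^*:\ y_j^{Q^*}\notin\sum_{i\in K}[-1,1]\,y_i^{Q^*}\Big\}.\tag{3}$$

Suppose no $T_\rho$ is flat. Let $K$ index a spanner of $\{y_i^{Q^*}:i\in Q^*\setminus S\}$. Then (3) is contained in $S\setminus T$. We show that it contains an index from each of the $s$ rounds.

Since $T_\rho=T\cup Q$ is not flat, some tail $x$ has $\|x'\|_\infty>(D+1)^2b_Q$. By (2), some $|c_i^Q(u)|$ exceeds $D(D+2)b_Q$. Hence an index $j$ added in this round has $|c_j^Q(u)|>(D+2)b_Q$, and so $|x_j|>(D+1)b_Q$.

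For the same $x$ we have $b_{Q^*}\le b_Q$. Applying (2) to $Q^*$ gives
$$|y_j^{Q^*}(u)|>Db_{Q^*},\qquad |y_i^{Q^*}(u)|\le b_{Q^*}\quad(i\in K).$$
As $|K|\le D$, the index $j$ belongs to (3). ∎

### 4.2. Flat Tails

The constant $\tau_L$ enters through the next lemma.

**Lemma 4.4** *For $t_2<\tau_L$ there is $\zeta>0$ with the following property. If symmetric matrices $C\preceq I$ and $\Gamma\succeq0$ satisfy (1) with $t_2$ in place of $t$, then $I-C$ has fewer than $L$ eigenvalues in $[0,\zeta]$.*

*Proof.* Choose $\zeta\le1/2$ with $t_3:=t_2+16\zeta t_2^2<\tau_L$. Suppose $C$ has orthonormal eigenvectors $v_1,\dots,v_L$ with eigenvalues $\lambda_l\in[1-\zeta,1]$. Each row of $C$ has squared norm at most $4t_2^2/N$, so $\sum_lv_l(i)^2\le16t_2^2/N$ for every $i$. The entries of
$$\Delta=\sum_l(1-\lambda_l)v_lv_l^T$$
are therefore at most $16\zeta t_2^2/N$ in magnitude. Then $(C+\Delta,\Gamma)$ is a $t_3$-configuration, a contradiction. ∎

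Let $U=(I-A_TA_T^+)\operatorname{col}B$ be the span of the ordinary OMP residuals, and let $P_U$ be the orthogonal projection onto it. Define
$$J(T)=\{j:\ \|P_Ua_j\|^2>(1+\varepsilon)t/k\}.$$
This set is disjoint from $T$.

**Lemma 4.5** *There are constants $\beta,\gamma>0$ such that $|J(T)|\le\beta k$ for every $T$, and the following holds. If $|S\cup T|\le(1+\varepsilon)k$ and the rows of $X$ outside $T$ have rank $L$, then some unit tail $x$ outside $T$ satisfies $\|x_{J(T)}\|\ge\gamma$.*

*Proof.* Write $J=J(T)$. Since $\dim U\le L$, there is a set of unit vectors $e\in U$, of bounded size, such that every $j\in J$ satisfies $\langle a_j,e\rangle\ge\sqrt{(1+\varepsilon/2)t/k}$ for one of them. If $p$ atoms share the same $e$, estimating the squared norm of their sum gives
$$p^2(1+\varepsilon/2)t/k\le p+p^2t/k.$$
Thus $p\le2k/(\varepsilon t)$, which bounds $|J|$.

For a tail $x$, let $z$ agree with $x$ outside $T$ and equal $-A_T^+Ax$ on $T$. Then $Az\in U$. By the rank assumption, these vectors $z$ form an $L$-dimensional space.

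Let $R=(S\cup T)\setminus J$, and put
$$\Gamma=A_R^TP_UA_R,\qquad C=I-A_R^T(I-P_U)A_R.$$
This pair satisfies the hypotheses of Lemma 4.4 with $t_2=(1+\varepsilon)^2t$. We can therefore choose $z\ne0$ in our space with $z_R$ orthogonal to all eigenvectors of $I-C$ with eigenvalue at most $\zeta$. (If $R$ is empty, any nonzero $z$ will do.) Since $(I-P_U)Az=0$ and $z$ has at most $2k$ nonzero entries,
$$\zeta\|z_R\|^2\le\|(I-P_U)A_Rz_R\|^2=\|(I-P_U)A_Jz_J\|^2\le(1+2t)\|z_J\|^2.$$
Hence $\|z_J\|\ge\gamma\|z\|$, with $\gamma^2=\zeta/(\zeta+1+2t)$. Finally, $x_J=z_J$ and $0<\|x\|\le\|z\|$. ∎

To separate the correct members of $J(T)$ from the others, we use Maurey's sampling argument [19].

**Lemma 4.6** *Fix $\xi>0$. Given $T$ with $|T|\le2k$, one can compute in polynomial time $n^{O(1)}$ vectors such that, for every unit tail $x$ outside $T$, one of them lies within distance $\xi$ of $x_{J(T)}$.*

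*Proof.* Apply Lemma 4.2, and write $J=J(T)$ and $u=\Pi Ax$. Then
$$x_J=A_J^Tu-(Ex)_J.\tag{4}$$
The first term lies in the known space $A_J^T\mathcal U$, of dimension at most $D$, and has norm at most $\sqrt{(1+\beta t)(1+t)}$. A rational grid of bounded size approximates it within $\xi/2$.

Since $\|x\|_1\le\sqrt k$, the second term is a convex combination of $0$ and the vectors $\pm\lceil\sqrt k\rceil E_{J,i}$, $i\notin T$. Each has norm at most $2\kappa\sqrt\beta$. The average of $r$ independent samples from this combination has mean squared error at most $4\kappa^2\beta/r$. For $r=\lceil16\kappa^2\beta/\xi^2\rceil$, one of the at most $(2n+1)^r$ possible averages is therefore within $\xi/2$. List all differences of a grid point and an average. ∎

### 4.3. The Algorithm

Choose positive rational constants, in this order, so that
$$\theta^2\le\frac{\gamma^2}{2\beta},\qquad c\le\min\Big\{\frac\sigma2,\frac{\gamma^2}{4F^2}\Big\},\qquad p_*=\lceil1/c\rceil+1,\qquad \frac{4\xi^2}{\theta^2}\le\min\Big\{c,\frac\varepsilon{2p_*}\Big\}.$$

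**Branching Pursuit**

1. Start with the root $T=\emptyset$.
2. At each node $T$ of depth less than $p_*$ with $|T|\le(1+\varepsilon/2)k$:

   (a) Compute and record the sets $T_0,\dots,T_s$ of Lemma 4.3.

   (b) Create a child $T\cup Q$ for each $Q\in\mathcal P(T)$.

   (c) For each $\rho$, and each vector $\hat x$ that Lemma 4.6 lists for $T_\rho$, create a child $T\cup\hat J$, where $\hat J=\{j\in J(T_\rho):|\hat x_j|\ge\theta/(2\sqrt k)\}$.
3. For each recorded set, solve $AX=B$ on every maximal linearly independent subset of its atoms. Output the $k$-solutions in general position.

*Proof of Theorem 4.1.* The tree has bounded depth and $n^{O(1)}$ children per node. Each node is an index set, so its computations start afresh from $A$ and $B$ and have polynomial bit complexity. A recorded set has size at most $2k$. By Lemma 4.2, each subset in Step 3 omits at most $16t^2$ of its atoms. This proves the bounds on time and on the number of outputs. Every output is irredundant.

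Let $X$ be an irredundant $k$-solution in general position. If a recorded set contains $S$, Step 3 finds $X$. Suppose none does. We show by induction that for each $p\le p_*$ there is a node $T$ of depth $p$ with
$$|T\cap S|\ge pck,\qquad |T\setminus S|\le p\,\varepsilon k/(2p_*).\tag{5}$$
For $p=p_*$, this contradicts $|S|\le k$.

The root satisfies (5). A node satisfying (5) with $p<p_*$ is processed in Step 2. If no $T_\rho$ is flat, one child from Step 2(b) adds at least $s\ge\sigma k/2\ge ck$ correct indices and no wrong ones.

Otherwise, let $T_\rho$ be flat. We have $|S\cup T_\rho|\le(1+\varepsilon)k$. Since $S\not\subseteq T_\rho$, there is a nonzero tail outside $T_\rho$, and flatness forces it to have at least $k/F\ge L$ nonzero entries. By general position, the rows outside $T_\rho$ have rank $L$.

Lemma 4.5 now gives a unit tail $x$ with $\|x_J\|\ge\gamma$, where $J=J(T_\rho)$. Flatness gives $\|x\|_\infty\le F/\sqrt k$. The entries of $x_J$ of magnitude below $\theta/\sqrt k$ contribute at most $\beta\theta^2\le\gamma^2/2$ to $\|x_J\|^2$. So at least $\gamma^2k/(2F^2)\ge2ck$ entries have magnitude at least $\theta/\sqrt k$.

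Take $\hat x$ within $\xi$ of $x_J$. It errs by $\theta/(2\sqrt k)$ or more in at most $4\xi^2k/\theta^2$ coordinates. Thus $\hat J$ contains at least $ck$ indices of $S\setminus T$ and at most $\varepsilon k/(2p_*)$ indices outside $S$. The child $T\cup\hat J$ satisfies (5) for $p+1$. ∎

A small change shows that the exponents in Theorem 3.1 have the right order.

**Theorem 4.7** *For any fixed $L$ and $t$, a $t$-instance has $n^{O(\log n)}$ irredundant $k$-solutions, and they can be listed in time $n^{O(\log n)}\ell^{O(1)}$. General position is not required.*

*Proof.* Lemmas 4.2 and 4.3 hold for every $t$. Take $\varepsilon=1/2$ and $c=\min\{\sigma/2,1/(2F^2)\}$, and define $p_*$ as before. Only Step 2(c) changes.

Use (4) with $J$ the whole complement of $T_\rho$. A grid of $k^{O(1)}$ points approximates $u$ within $1/(8\sqrt k)$. The sampled vectors in Lemma 4.6 have entries at most $2\kappa/\sqrt k$ in magnitude. By Hoeffding's inequality and a union bound, some average of $O(\log n)$ of them approximates every coordinate of $(Ex)_J$ within $1/(8\sqrt k)$. We obtain $n^{O(\log n)}$ vectors $\hat x$, one of which has $\|\hat x-x_J\|_\infty\le1/(4\sqrt k)$.

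Let $\hat J=\{j:|\hat x_j|>1/(4\sqrt k)\}$. For the accurate $\hat x$, this set lies in $S$ and contains every $j$ with $|x_j|\ge1/\sqrt{2k}$. If $T_\rho$ is flat, any unit tail has at least $k/(2F^2)$ such entries. The induction (5) then proceeds as before. ∎

## 5. DISCUSSION

Without general position, the constant $1/2$ of Theorems 3.1 and 4.3 in [1] cannot be raised by any polynomial-time algorithm unless FPT = W[1], even when $B$ has rank $L$. To see this, take a hard instance with one measurement vector. Add $L-1$ new orthonormal atoms, orthogonal to the old ones, and use them as the remaining columns of $B$. This changes $kM$ by $o(1)$. Thus rank alone does not improve the constant, while general position improves it to $\tau_L$.

The algorithm uses general position only to ensure that any $k/F$ or more nonzero rows have rank $L$. Its exponent is large and grows as $t$ approaches $\tau_L$, so it locates the threshold but is not a practical method.

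We have not treated noise, or $L$ growing with $n$. The threshold is exact for every fixed $L$, but we have a closed form only for $L=1,2,3,7,23$. The first value left to compute is $\tau_4$.
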